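# How Many Irrelevance Relations Does a Quasi-Bayesian Network Need?

Claude

*Autonomous unpublished manuscript*

## Abstract

*This paper counts the irrelevance relations, in Walley's sense, that must be stated in a Quasi-Bayesian network to enforce d-separation. Distributions are assumed positive, and the stated relations are chosen among the d-separations of the graph. The exact number that enforces d-separation in every extension is found for every directed acyclic graph; it is quadratic for chains and exponential for some trees. The growth persists when only the natural extension is considered. There is a tree of $3m+2$ binary variables whose natural extension satisfies all d-separations only if at least $2^m-1$ relations are stated, while $6\cdot2^m-5$ relations suffice. Short lists also fail as approximations. For each $\epsilon$ there are $c>0$ and arbitrarily large binary forests, with $n$ nodes, in which every list of at most $2^{cn}$ relations leaves some posterior interval containing $[\epsilon,1-\epsilon]$, although the full list confines that interval to $[0,\epsilon]$.*

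## 1 INTRODUCTION

A Bayesian network obtains all of its d-separation relations from one independence statement per variable [13]. Cozman [3] proposed a counterpart for convex sets of distributions, the *locally defined Quasi-Bayesian network*, in which the decision maker supplies a graph, local credal sets and an explicit list of irrelevance relations. He proved that the type-1 extension satisfies every d-separation. For natural extensions he recommended drawing the list from the d-separations, and concentrated on the relations between a variable and its nondescendants.

It is natural to hope that a better list, still of modest length, would give natural extensions the separation properties of type-1 extensions. This paper shows that no such list exists in general. Distributions are positive throughout, and lists consist of d-separations.

Section 4 determines, for every graph, the length of the shortest list that enforces d-separation in all extensions. Section 5 treats the natural extension alone, and gives an exponential lower bound, tight up to a constant factor, on a binary tree-shaped network. It then shows that any list of subexponential length can leave a posterior nearly vacuous when the omitted relations would have determined it almost exactly. These bounds need no complexity-theoretic assumption.

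## 2 BACKGROUND MATERIAL

### 2.1 GRAPHICAL MODELS

Let $\Gamma$ be a directed acyclic graph on a set $V$ of $n$ variables, each with finitely many values. The parents of $v$ are $\mathrm{pa}(v)$. Its nondescendants, which include the parents but not $v$, are $\mathrm{nd}(v)$. A set is *ancestral* if it contains the parents of its members, and $\mathrm{An}(X)$ is the smallest ancestral set containing $X$.

The *moral graph* $M(U)$ of an ancestral set $U$ joins two nodes of $U$ if they are adjacent in $\Gamma$ or have a common child in $U$. For $X\subseteq U$, the neighbors of $X$ in $M(U)$ that lie outside $X$ form the set $\partial_UX$.

For disjoint sets, $Y\perp X\mid Z$ denotes d-separation. It holds exactly when $Z$ separates $Y$ from $X$ in $M(\mathrm{An}(X\cup Y\cup Z))$ [9]. Separation in the moral graph of a larger ancestral set is therefore sufficient. D-separation is symmetric. It is preserved when nodes of $X$ or $Y$ are dropped or moved into $Z$, and it holds for sets if it holds for each pair of their nodes.

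### 2.2 CREDAL SETS AND IRRELEVANCE

**Credal sets** In this paper a *credal set* $K$ is a nonempty compact convex set of strictly positive distributions. Conditioning is elementwise: $K(X|z)=\{p(X|z):p\in K\}$.

**Irrelevance** Following Walley [14] and Cozman [3], $Y$ is *irrelevant* to $X$ given $Z$ if
$$K(X|y,z)=K(X|z)\quad\text{for all values } y,z.$$
This relation is written $\mathrm{IR}(Y,X\mid Z)$. It is not symmetric, so an independence statement counts as two relations. The relation is called a d-separation if $Y\perp X\mid Z$.

**Separation properties** The inference rules for irrelevance were studied by Cozman and Walley [5]. Irrelevance of nondescendants yields asymmetric separation criteria that are weaker than d-separation [6, 7, 11].

The closest earlier result is due to Cozman [4]. He gave an extension of a four-node chain that satisfies the Markov condition for independence and violates a d-separation, and asked whether the natural extension can do the same. De Campos and Cozman [2] developed multilinear programs for such extensions and investigated their separation properties. Those works examine the consequences of a given Markov condition, whereas the bounds below cover every possible list of d-separations. For standard conditional independence, smallest generating lists were considered by Studený [12].

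## 3 LISTS OF IRRELEVANCE RELATIONS

A network consists of a graph, local credal sets $K(v|\mathrm{pa}(v))$ specified separately for each value of the parents, and a list $L$ of relations. An *extension* is a credal set that satisfies $L$ and whose members have their local conditionals in the local credal sets.

The restriction to d-separations is forced if the list is to depend only on the graph. Any other relation fails in some positive Bayesian network on that graph [10].

The *Markov relations* state, for each $v$, that $v$ and $\mathrm{nd}(v)\setminus\mathrm{pa}(v)$ are irrelevant to each other given $\mathrm{pa}(v)$. In Section 5 they are granted for free, which only strengthens the lower bounds.

**Definition 1** *The natural extension $K_L$ is the largest extension that satisfies the Markov relations and the list $L$. The natural extension for the list of all d-separations is $K_*$.*

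These sets exist (Appendix A.1). The set $K_*$ contains the type-1 extension and is contained in every $K_L$. Moreover, $K_L$ satisfies all d-separations exactly when $K_L=K_*$.

## 4 ARBITRARY EXTENSIONS

The relations that cannot be dispensed with are indexed by the following objects.

**Definition 2** *A pair $(X,Z)$ with $X\neq\emptyset$ is a cut if it is of at least one of two kinds.*

- *Local: for some node $v$, $X=\mathrm{nd}(v)\setminus\mathrm{pa}(v)$ and $Z=\partial_UX$, where $U=\mathrm{nd}(v)$.*
- *Inner: $Z=\partial_UX$, where $U=\mathrm{An}(X)$; the set $D_0=U\setminus(X\cup Z)$ is nonempty; and*
  1. *$D_0$ is connected in $M(U)$;*
  2. *every node of $Z$ has a neighbor in $D_0$ in $M(U)$;*
  3. *every node outside $U$ has a parent outside $X\cup Z$.*

*The relation of the cut is $\mathrm{IR}(Y,X\mid Z)$, where $Y$ contains all nodes that $Z$ d-separates from $X$. The number of cuts is $\beta(\Gamma)$.*

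**Theorem 1** *For every directed acyclic graph $\Gamma$:*

*(a) A credal set that satisfies the $\beta(\Gamma)$ relations of the cuts satisfies all d-separations.*

*(b) For every list of fewer than $\beta(\Gamma)$ d-separations, some credal set over binary variables satisfies the list and violates a d-separation.*

*(Proof in Appendix A.2.)*

An inner cut is determined by $X$, so $\beta(\Gamma)\le 2^n+n$. The count is simple for rooted trees, whose arcs point away from the root. Write $\partial D$ for the set of neighbors of $D$ in the tree, and call every node of degree one a *leaf*.

**Corollary 1** *For a rooted tree, $\beta(\Gamma)$ is the number of nonempty connected sets $D\neq V$ such that $\partial D$ contains no leaf. In particular, a chain of $n\ge3$ nodes has $\beta=(n^2-3n+4)/2$. (Proof in Appendix A.3.)*

## 5 NATURAL EXTENSION

Theorem 1 guards against all extensions, including contrived ones. It leaves open the possibility that the largest extension satisfies many relations that nobody stated. This section shows that exponentially many must still be stated.

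### 5.1 A FAMILY OF NETWORKS

The *comb* $\Gamma_m$ has $3m+2$ variables with values $\pm1$, and arcs
$$R\to G\to C_1\to C_2\to\cdots\to C_m,\qquad C_i\to A_i\to B_i\quad(1\le i\le m).$$
It is a rooted tree of maximum degree at most three. Fix $0<\theta\le1/10$ and $0<w_R,w_A,w_B\le1/4$. The local credal sets are the following intervals, the same for each value of the parent:
$$|\mathbb E[R]|\le w_R,\qquad \theta/3\le p(G=-1|R)\le2\theta,$$
$$|\mathbb E[C_i|\mathrm{pa}(C_i)]|\le\tfrac12,\qquad|\mathbb E[A_i|C_i]|\le w_A,\qquad|\mathbb E[B_i|A_i]|\le w_B.$$

Each nonempty $S\subseteq\{1,\dots,m\}$ defines a query. Write $A_S=\{A_i:i\in S\}$, and similarly $B_S$. The evidence and the queried event are
$$E_S=\{G=C_1=1,\text{ and all variables in }B_S\text{ are equal}\},$$
$$F_S=\{R=B_i\text{ for all }i\in S\}.$$
Put
$$\Delta_S(K)=2\max_{p\in K}p(F_S|E_S)-1.$$
Changing the sign of $R$ maps extensions to extensions. Hence the posterior interval of $F_S$ in a natural extension is centered at $1/2$ and has width $\Delta_S$.

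### 5.2 POSTERIOR BOUNDS AND SET COVERS

Two relations, added to the Markov relations, keep this interval narrow.

**Proposition 1** *Let $k=|S|$ and $k(w_A+w_B)\le1/5$. Suppose an extension $K$ satisfies the Markov relations and the d-separations*
$$\mathrm{IR}(B_S,R\mid A_S),\qquad\mathrm{IR}(C_1,\{R\}\cup B_S\mid\{G\}\cup A_S).$$
*Then*
$$\Delta_S(K)\le(1+4\theta)(w_R+kw_A)+4\theta kw_B.$$
*(Proof in Appendix A.4.)*

A list can imitate this effect only by covering $S$. Say that $\mathrm{IR}(Y,X\mid Z)$ *names* the set $T=\{i:A_i\in Z\}$ if $Z$ contains $G$ and no $C_j$. A relation names at most one set, and no Markov relation names a nonempty set.

Let $\mathcal T$ be the family of nonempty sets named by $L$. Offer each $T\in\mathcal T$ at price $w_R+w_A|T|$, and each singleton at price $w_B$. Let $\mathrm{cost}(J)$ be the least total price of offered sets whose union contains $J$. This function is monotone and subadditive, and $\mathrm{cost}(\emptyset)=0$.

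**Proposition 2** *For every list $L$ of d-separations and every nonempty $S$,*
$$\Delta_S(K_L)\ge(1-2\theta)\min\{\mathrm{cost}(S),\theta/2\}.$$
*(Proof in Appendix A.5.)*

The charge $w_R$ is paid once for every named set in the cover. Consequently, several small relations are worth less than one large relation.

### 5.3 EXACT ENFORCEMENT

**Theorem 2** *On $\Gamma_m$, take $\theta=1/(30m)$, $w_R=w_A=1/(180m^2)$ and $w_B=3w_A$. If $L$ is a list of d-separations and $K_L$ satisfies all d-separations, then $|L|\ge2^m-1$. Some list of $6\cdot2^m-5$ d-separations has this property. (Proof in Appendix A.6.)*

The local credal sets here are fixed before the list is chosen. The list may therefore be tailored to the numerical assessments.

### 5.4 APPROXIMATE ENFORCEMENT

The next result trades the length of the list against the width of posterior intervals.

**Theorem 3** *Let $q\ge10$ and $k\ge1$ be integers, and let $m=8qk$. On $\Gamma_m$, take $\theta=1/q$, $w_R=\theta^2$, $w_A=\theta^2/k$ and $w_B=\theta/k$. For every list $L$ of fewer than $2^{m/(4q^2)}-1$ d-separations, there is a set $S$ of size $k$ with*
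$$\Delta_S(K_L)\ge\frac2{5q}\qquad\text{and}\qquad\Delta_S(K_*)\le\frac7{q^2}.$$
*(Proof in Appendix A.7.)*

Taking $k$ proportional to $q\log q$ shows that lists of polynomial length can leave intervals too wide by a factor of order $\sqrt{n/\log n}$. Fixing $q$ and using several copies of the comb gives an almost maximal additive gap.

**Theorem 4** *For every $\epsilon\in(0,1/2)$ there are $c>0$ and networks with arbitrarily large numbers $n$ of binary variables that have the following properties. The graph is a forest of maximum degree three, and the local credal sets are rational intervals inside $(0,1)$. For every list $L$ of at most $2^{cn}$ d-separations there are events $E$ and $F$, depending on $L$, such that*
$$\{p(F|E):p\in K_L\}\supseteq[\epsilon,1-\epsilon],\qquad\{p(F|E):p\in K_*\}\subseteq[0,\epsilon].$$
*(Proof in Appendix A.8.)*

## 6 EXAMPLE

Take $m=1$ in Theorem 2. The graph is the chain $R\to G\to C\to A\to B$, with $\theta=1/30$, $w_R=w_A=1/180$ and $w_B=1/60$. The query is the probability of $R=B$ given $G=C=1$.

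**Markov relations only** The proof of Proposition 2 shows that the natural extension contains
$$p(r,g,c,a,b)=\frac1{16}\begin{cases}\frac{29}{30}+\frac7{450}\,rcb&\text{if }g=1,\\[2pt]\frac1{30}&\text{if }g=-1.\end{cases}$$
The posterior interval has width at least $7/450>0.0155$.

**One more relation** The relation $\mathrm{IR}(B,R\mid A)$ already follows from the Markov relations. If $\mathrm{IR}(C,\{R,B\}\mid\{G,A\})$ also holds, Proposition 1 bounds the width by $2/135<0.0149$.

So the natural extension of the Markov relations violates this last d-separation, which answers the question in [4]. Theorem 2 shows that in larger networks the failure cannot be repaired by a few additional statements.

## 7 CONCLUSION

For positive credal sets, enforcing d-separation by listing d-separations takes exactly $\beta(\Gamma)$ relations. This number can be exponential on trees. On the comb, at least a sixth as many are needed even when only the natural extension matters, and on forests of combs every subexponential list leaves some inference nearly vacuous.

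The bounds concern the number of stated relations, not the running time of algorithms. They do not apply to other methods of combination: the type-1 extension satisfies every d-separation through a single rule [3]. Two questions remain open. One is the exact number of relations needed for the natural extension of an arbitrary graph. The other is whether, for particular numerical assessments, relations that are not d-separations can shorten the list.

## A PROOFS

### A.1 RELEVANT LEMMAS

The two lemmas are standard (see [5]); proofs are included for completeness. Relations with an empty side are regarded as true.

**Lemma 1** *Let $K$ be the convex hull of a compact set $\mathcal P$ of positive distributions. Then $\mathrm{IR}(Y,X\mid Z)$ holds if and only if $p(X|y,z)\in K(X|z)$ for all $p\in\mathcal P$ and all $y,z$.*

*Proof.* Necessity is clear. The conditional of a mixture is a mixture of the conditionals, so the condition gives $K(X|y,z)\subseteq K(X|z)$.

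Let $p(X|z)$ be an extreme point of $K(X|z)$, with $p\in K$. It is a mixture, with positive weights, of the points $p(X|y,z)\in K(X|z)$. It therefore equals each of them. Convexity gives the reverse inclusion. ∎

**Lemma 2** *(a) $\mathrm{IR}(Y,X\mid Z)$ implies $\mathrm{IR}(Y',X'\mid Z\cup W)$ whenever $Y'\subseteq Y$, $X'\subseteq X$ and $W\subseteq(X\cup Y)\setminus(X'\cup Y')$.*

*(b) $\mathrm{IR}(Y_1,X\mid Z)$ and $\mathrm{IR}(Y_2,X\mid Z\cup Y_1)$ together imply $\mathrm{IR}(Y_1\cup Y_2,X\mid Z)$.*

*Proof.* By averaging and Lemma 1, every subset of $Y$ is irrelevant to $X$ given $Z$. Apply this to $W\cap Y$ and to $Y'\cup(W\cap Y)$. Condition the resulting equal sets on $W\cap X$ and marginalize to $X'$. This proves (a). Part (b) chains two equalities. ∎

**Existence of $K_L$** Every Bayesian network with tables in the local credal sets is, on its own, an extension satisfying all d-separations. The Markov relations and the chain rule bound all joint probabilities below by products of local lower probabilities. So the closed convex hull of the union of all extensions satisfying $L$ and the Markov relations is a credal set. By Lemma 1 it is again such an extension.

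### A.2 THEOREM 1

**Part (a)** Prove all d-separations $\mathrm{IR}(Y,X\mid Z)$ by downward induction on $|X|$. Fix $X$. By the induction hypothesis and Lemma 2(a):

($*$) If $Y\perp X'\mid Z$ and $X'\supsetneq X$, then $\mathrm{IR}(Y,X\mid Z\cup W)$ holds for every $W\subseteq X'\setminus X$.

Take a d-separation $Y\perp X\mid Z$ and let $U=\mathrm{An}(X\cup Y\cup Z)$. Let $X'$ be the union of the components of $M(U)-Z$ that meet $X$. If $X'\ne X$, use ($*$). Otherwise $\partial_UX\subseteq Z$. By Lemma 2(a), it then suffices to prove the following claim.

*Claim.* For every ancestral $U\supseteq X$, the relation $\mathrm{IR}(Y,X\mid Z)$ holds with $Z=\partial_UX$ and $Y=U\setminus(X\cup Z)$.

Use induction on $|U|$, and assume $Y\neq\emptyset$.

*Case 1: $U\ne\mathrm{An}(X)$.* Some $v\in U\setminus X$ has no child in $U$. Its neighbors in $M(U)$ are its parents.

Suppose $v\in Z$. One parent of $v$ is in $X$, so all its parents are in $X\cup Z$. Then $Y\perp X\cup\{v\}\mid Z\setminus\{v\}$, and ($*$) applies.

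Suppose $v\in Y$. No parent of $v$ is in $X$, so $\partial_{U\setminus\{v\}}X=Z$. The inner induction gives $\mathrm{IR}(Y\setminus\{v\},X\mid Z)$. Note that $U\setminus\{v\}\subseteq\mathrm{nd}(v)$, and that $X'=\mathrm{nd}(v)\setminus\mathrm{pa}(v)$ contains $X$.

- If $X'\ne X$, apply ($*$) to $v\perp X'\mid\mathrm{pa}(v)$. This gives $\mathrm{IR}(v,X\mid Z\cup Y\setminus\{v\})$, and Lemma 2(b) finishes the proof.
- If $X'=X$, then $U\setminus\{v\}=\mathrm{nd}(v)$. So $(X,Z)$ is a local cut, and its relation implies the claim.

*Case 2: $U=\mathrm{An}(X)$.* If $(X,Z)$ is an inner cut, its relation implies the claim. Otherwise one of the three conditions in Definition 2 fails, with $D_0=Y$.

1. The set $Y$ splits into nonempty parts $Y_1,Y_2$ with no edge between them. Then $Y_1\perp X\cup Y_2\mid Z$ and $Y_2\perp X\cup Y_1\mid Z$. Use ($*$) twice and Lemma 2(b).
2. Some $z\in Z$ has no neighbor in $Y$. Then $Y\perp X\cup\{z\}\mid Z\setminus\{z\}$. Use ($*$).
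3. Some $u\notin U$ has all its parents in $X\cup Z$. Then $U\cup\{u\}$ is ancestral, and the new edges of its moral graph lie within $X\cup Z\cup\{u\}$. So $Y\perp X\cup\{u\}\mid Z$. Use ($*$).

**Part (b)** Fix a cut $(X,Z)$. If it is inner, put $P=Z$. Otherwise choose a node $v$ that makes it local, and put $P=\mathrm{pa}(v)$. Let $U$ be the corresponding ancestral set in Definition 2, and let $D=V\setminus(X\cup P)$. In both cases $Z\subseteq P\subseteq U\setminus X$.

Say that $\mathrm{IR}(Y',X'\mid Z')$ *belongs* to the cut if $X'=X$ and $Z\subseteq Z'\subseteq P$. In that case $Z$ consists exactly of the nodes of $Z'$ that are adjacent to $X$ in $\Gamma$ or share with $X$ a child in $Z'$. So a relation belongs to at most one cut.

It therefore suffices to construct a credal set that violates the relation of the cut and satisfies every d-separation not belonging to the cut. Three graphical facts are needed.

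(F1) *Each $z\in Z$ is d-connected to $X$ given any set that contains $Z\setminus\{z\}$ and avoids $X\cup\{z\}$.*

Indeed, $z$ is adjacent to $X$ or shares with $X$ a child in $Z\setminus\{z\}$.

(F2) *If $Z\subseteq Q\subseteq P$, $d\in D$ and $u\notin X\cup\{d\}$, then $d$ and $u$ are d-connected given $Q\setminus\{u\}$.*

If $P=\mathrm{pa}(v)$ was chosen, $D$ consists of $v$ and its descendants. Then $d$ and $u$ are joined through $v$ by a path in $M(\mathrm{An}(\{d,u\}))$ with interior in $D$.

For an inner cut, $Q=Z$. Every directed path from $D_0$ to $X$ meets $Z$, so $D_0\subseteq\mathrm{An}(Z)$. No child of a node of $D_0$ is in $X$. Hence every edge of $M(U)$ that touches $D_0$ is also an edge of $M(\mathrm{An}(Z))$. By condition 3, every node outside $U$ is reached from $D_0$ by a directed path in $D$. Conditions 1 and 2 now give a path from $d$ to $u$ in $M(\mathrm{An}(\{d,u\}\cup Z))$ with interior in $D$.

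(F3) *Some $d_0\in D$ satisfies $d_0\perp X\mid Z$.*

For an inner cut take $d_0\in D_0$. Otherwise take $d_0=v$; adding $v$ to $U$ creates no edge that touches $X$.

Let all variables take values $\pm1$, and let $\chi_I$ be the product of the variables in $I$. Define the upward closed family
$$\mathcal H=\{T\subseteq V\setminus X:\ Z\subseteq T,\ T\not\subseteq P\}.$$
Call a nonempty $I\subseteq V$ *allowed* if $X\not\subseteq I$ or $I\setminus X\in\mathcal H$. Let $K$ be the convex hull of the distributions
$$p_I^{\pm}=2^{-n}\left(1\pm\tfrac12\chi_I\right),\qquad I\text{ allowed}.$$
The uniform distribution is in $K$. Put $J=I\cap X'$. If $J\ne\emptyset$ and $I\subseteq X'\cup Y'\cup Z'$, then
$$p_I^\pm(X'|y',z')=2^{-|X'|}\left(1+\tfrac12\sigma\chi_J\right)\tag{1}$$
for some sign $\sigma$. Otherwise this conditional is uniform.

No allowed $I$ satisfies $X\subseteq I\subseteq X\cup Z$. So $\mathbb E_p[\chi_X|z]=0$ for all $p\in K$. But $X\cup Z\cup\{d_0\}$ is allowed, and it gives $\mathbb E[\chi_X|z,d_0]=\pm1/2$. Hence the relation of the cut fails.

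Now take a d-separation $Y'\perp X'\mid Z'$ that does not belong to the cut. By Lemma 1, it suffices to show that each conditional (1) lies in $K(X'|z')$. If $X\not\subseteq J$, then $J$ is allowed and one of $p_J^\pm$ gives this conditional.

Suppose $X\subseteq J$. Put $T_0=(J\setminus X)\cup Z'$ and $T_1=T_0\cup Y'$. Since $T_1\supseteq I\setminus X$, we have $T_1\in\mathcal H$. A node $z\in Z\cap Y'$ would satisfy $z\perp X\mid T_1\setminus\{z\}$, against (F1). So $Z\subseteq T_0$.

Assume $T_0\subseteq P$. Then $Y'$ contains some $d\in D$. Any $u\in X'\setminus X$ would satisfy $d\perp u\mid T_0\setminus\{u\}$, against (F2). So $X'=X$ and $Z'=T_0$. The relation then belongs to the cut, a contradiction.

Thus $T_0\in\mathcal H$ and $J\cup Z'$ is allowed. One of $p^\pm_{J\cup Z'}$ has conditional (1) given $z'$. ∎

### A.3 COROLLARY 1

In a rooted tree, moral graphs are induced subgraphs. Map a cut $(X,Z)$ to $D=V\setminus(X\cup Z)$.

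For a local cut, $D$ is the subtree below and including $v$. For an inner cut, $D$ consists of $D_0$ and nodes attached to it by directed paths in $D$. In both cases $D$ is connected and $\partial D=Z$. Every node of $Z$ also has a neighbor in $X$, so it is not a leaf. The set $D$ determines the cut.

Conversely, take $D$ as in the statement, and let $v$ be its node nearest the root. Put $Z=\partial D$ and $X=V\setminus(D\cup Z)$. Each $z\in Z$ has one neighbor in $D$, none in $Z$, and at least one in $X$.

If no node of $D$ has a child in $Z$, then $D$ is the subtree of $v$, and $(X,Z)$ is a local cut. Otherwise each such child has a child in $X$, so $Z\cup\{v\}\subseteq\mathrm{An}(X)$. The set $D_0=D\cap\mathrm{An}(X)$ is then connected through $v$ and adjacent to all of $Z$. Every node outside $\mathrm{An}(X)$ has its parent in $D$. So $(X,Z)$ is an inner cut.

For a chain, the sets $D$ are the intervals $[i,j]\ne[1,n]$ with $i\neq2$ and $j\ne n-1$. There are $n(n+1)/2-2(n-1)$ of them. ∎

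### A.4 PROPOSITION 1

Put $\lambda(w)=(1+w)/(1-w)$. A $\pm1$ variable has mean in $[-w,w]$ exactly when its odds lie in $[1/\lambda(w),\lambda(w)]$. Also $\lambda(w)\lambda(w')\le\lambda(w+w')$ for $w,w'\ge0$ with $w+w'<1$.

By the Markov relations and averaging, the local bound on $A_i$ or $B_i$ holds conditionally on any set of its nondescendants. So, for all $p\in K$ and all values $a$ of $A_S$ and $b$ of $B_S$,
$$(1-w_A)^k\le2^kp(a|r,g)\le(1+w_A)^k,$$
$$(1-w_B)^k\le2^kp(b|r,g,a)\le(1+w_B)^k.$$

Fix $p$ and $a$. Let $\mu$ be $p$ conditioned on $A_S=a$ and on all variables of $B_S$ being equal. Let $B$ be their common value. Three estimates follow.

1. Bayes rule gives $|\mathbb E_{p'}[R|a]|\le w_R+kw_A$ for every $p'\in K$. By $\mathrm{IR}(B_S,R\mid A_S)$, the same bound holds for $\mathbb E_p[R|a,b]$. Hence $|\mathbb E_\mu[RB]|\le w_R+kw_A$.
2. Under $\mu$, the odds of $B$ given $(R,G)$ lie between $\lambda(w_B)^{-k}$ and $\lambda(w_B)^k$. Hence $|\mathbb E_\mu[RB|G=-1]|\le kw_B$.
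3. The odds $o=\mu(G=-1)/\mu(G=1)$ satisfy
$$o\le\frac{2\theta}{1-2\theta}\,\lambda\big(k(w_A+w_B)\big)\le\frac52\theta\cdot\frac32<4\theta.$$

Therefore
$$\mathbb E_\mu[RB|G=1]=(1+o)\mathbb E_\mu[RB]-o\,\mathbb E_\mu[RB|G=-1]\le(1+4\theta)(w_R+kw_A)+4\theta kw_B.$$

By the second assumed relation, each $p(R,B_S|G=1,C_1=1,a)$ equals $p'(R,B_S|G=1,a)$ for some $p'\in K$. So the same bound holds for $\mathbb E_p[RB|E_S,a]$. Average over $a$, and note that $\mathbb E_p[RB|E_S]=2p(F_S|E_S)-1$. ∎

### A.5 PROPOSITION 2

The proof constructs an extension that satisfies $L$ and the Markov relations, and then exhibits a suitable member.

**Reduction to connected sets** For a connected set $D$, let $\sigma(D)$ be the relation
$$\mathrm{IR}(D,\,V\setminus(D\cup\partial D)\mid\partial D).$$
Take a d-separation $\mathrm{IR}(Y,X\mid Z)$. By Lemma 2, it follows from the relations $\sigma(D)$, where $D$ ranges over the components of the tree minus $Z$ that meet $Y$. By Lemma 2(a), the leaves in $\partial D$ may be added to $D$.

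A connected set $D\neq V$ with no leaf in $\partial D$ is of one of four types:

- (I) $R\in D$.
- (II) $R\notin D$, and $\partial D$ contains some $C_j$.
- (III) $D=\{B_i\}$.
- (IV) $D$ contains every $C_j$, and $\partial D=\{G\}\cup A_T$ for some $T$.

In types II–IV, neither $R$ nor $G$ is in $D$. A set of type IV arises only from a relation that names $T$. It thus suffices to satisfy $\sigma(D)$ for types I–III, and for type IV with $T\in\mathcal T\cup\{\emptyset\}$.

**The extension** Put $\pi(1)=1-\theta$, $\pi(-1)=\theta$ and $\gamma=1-2\theta$. Let $c,a,b$ denote vectors of values of the $C_i,A_i,B_i$.

Call a positive distribution *tame* if each $C_i$, $A_i$ or $B_i$ in its scope has conditional mean, given all other variables in its scope, at most $1/2$, $w_A$ or $w_B$ in absolute value, respectively. Tameness is preserved by conditioning and by adding independent uniform variables. Let $K_0$ be the compact set of distributions $\frac12\pi(g)\nu(c,a,b)$ with $\nu$ tame.

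Let $\Psi$ be the set of pairs $\psi=(\psi_1,\psi_{-1})$ of functions of $(c,a,b)$ such that:

- (P1) $|\psi_1|,|\psi_{-1}|\le\theta/2$, and $\psi_{-1}$ depends only on $c$;
- (P2) changing one $a_i$ changes $\psi_1$ by at most $2w_A$;
- (P3) changing $b$ within a set $J$ of coordinates changes $\psi_1$ by at most $2\,\mathrm{cost}(J)$;
- (P4) for every $b$, the uniform average of $\psi_1+\psi_{-1}$ over $(c,a)$ lies in $[-w_R,w_R]$.

For $\psi\in\Psi$, define the distribution
$$p_\psi(r,g,c,a,b)=2^{-(3m+1)}\big(\pi(g)+\gamma\,r\,\psi_g(c,a,b)\big).$$
Let $K$ be the convex hull of $K_0$ and all the $p_\psi$.

**Local constraints** Members of $K_0$ satisfy the local constraints by averaging. Consider $p_\psi$.

The bracket in its definition lies between $\pi(g)/2$ and $3\pi(g)/2$. So $p_\psi$ is positive, and each $C_i$ has conditional mean at most $1/2$ in absolute value.

When $g=-1$, the conditional means of $A_i$ and $B_i$ given all other variables vanish. When $g=1$, they are quotients with denominator at least $2-3\theta\ge2\gamma$. By (P2) and (P3), the numerators are at most $2\gamma w_A$ and $2\gamma w_B$ in absolute value. So $p_\psi$ is tame.

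Property (P4) gives $|\mathbb E[R]|\le w_R$. Finally,
$$\frac\theta3\le\frac{\theta/2}{1+w_R}\le p_\psi(G=-1|R)\le\frac{3\theta/2}{1-w_R}\le2\theta.$$
The local constraints are linear, so they hold throughout $K$.

**Irrelevance relations** Use Lemma 1. Let $X=V\setminus(D\cup\partial D)$. Fix values $y$ of $D$ and $z$ of $\partial D$, and mark their coordinates by a superscript $0$.

Suppose $p\in K_0$, or $p=p_\psi$ and $D$ has type I. In the latter case $X$ contains neither $R$ nor $G$. In both cases $p(X|y,z)$ is a tame distribution on $X\setminus\{R,G\}$, multiplied by the factors $1/2$ and $\pi$ for those of $R,G$ that lie in $X$. Extend the tame factor by independent uniform variables. This gives a member of $K_0$ with the required conditional given $z$.

For $p_\psi$ and the remaining types, it suffices to find $\psi'\in\Psi$ with $p_{\psi'}(X|z)=p_\psi(X|y,z)$.

*Type II.* Obtain $\psi^0$ from $\psi$ by freezing the coordinates of $(c,a,b)$ in $D\cup\partial D$ at their given values. Put $\psi'=c_jc_j^0\psi^0$, where $C_j\in\partial D$. Properties (P1)–(P3) are inherited, and the average in (P4) is zero. Given $z$, we have $\psi'=\psi^0$, as required.

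*Type III.* Obtain $\psi'$ by freezing $b_i$ at $b_i^0$. All four properties are inherited, and the conditionals agree.

*Type IV.* Here $X=\{R\}\cup B_T$. Let $f(b_T)$ be $\psi_{g^0}$ with all other coordinates frozen. If $g^0=-1$, then $f$ is constant; take $\psi'_{-1}=f$ and $\psi'_1=-f$.

If $g^0=1$, let $\kappa=(\max f+\min f)/2$. Since $T\in\mathcal T\cup\{\emptyset\}$, property (P3) gives
$$|f-\kappa|\le w_R+w_A|T|.\tag{2}$$
Define
$$\ell(a)=\frac{w_R+w_A\sum_{i\in T}a_ia_i^0}{w_R+w_A|T|},\qquad\psi'_1=\kappa+\ell(a)(f-\kappa),\qquad\psi'_{-1}=-\kappa.$$
Since $|\ell|\le1$, the values of $\psi_1'$ lie between $\min f$ and $\max f$, and (P1) and (P3) hold. Inequality (2) gives (P2). The average in (P4) equals $w_R(f-\kappa)/(w_R+w_A|T|)$, so (2) also gives (P4). Given $z$, we have $\ell=1$ and $\psi'_1=f$, as required.

Thus $K\subseteq K_L$.

**A member with large posterior** Let $h=\min\{\mathrm{cost}(S),\theta/2\}$. Define
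$$f(b)=2\min\big\{\mathrm{cost}(\{i\in S:b_i=1\}),\,h\big\}-h,\qquad\psi_1=c_1f(b),\qquad\psi_{-1}=0.$$
Monotonicity and subadditivity of the cost give (P3). Properties (P1), (P2) and (P4) are immediate.

The function $f$ equals $h$ when all of $B_S$ is $1$, and $-h$ when all of $B_S$ is $-1$. Hence
$$2p_\psi(F_S|E_S)-1=\frac{\gamma h}{1-\theta}\ge(1-2\theta)h.\qquad∎$$

### A.6 THEOREM 2

Write $\eta=w_A$. Suppose $L$ does not name some nonempty $S$, and let $k=|S|$.

Every offered set costs at least $\eta$ times one plus its size. So a cover of $S$ by two or more sets costs at least $(k+2)\eta$. A cover by one set uses a strict superset of $S$, or has $k=1$ and price $3\eta$. Thus $\mathrm{cost}(S)\ge(k+2)\eta$. Also $\theta/2=3m\eta\ge(k+2)\eta$.

Propositions 1 and 2 now give
$$\frac{\Delta_S(K_L)-\Delta_S(K_*)}{\eta}\ge(1-2\theta)(k+2)-(1+4\theta)(k+1)-12\theta k=1-(18k+8)\theta>0.$$
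So $K_L=K_*$ requires all $2^m-1$ nonempty sets to be named, each by a different relation.

For the upper bound, count the sets in Corollary 1. Those containing no $C_j$ are $\{R\}$, $\{R,G\}$, $\{B_i\}$ and $\{A_i,B_i\}$.

Any other set contains an interval of the $C_j$. For each $j$ in the interval it contains both or neither of $A_j,B_j$. If the interval includes $C_1$, it contains both or neither of $R,G$. Excluding $V$ gives
$$\beta(\Gamma_m)=2m+2+\sum_{l=1}^m(m-l+1)2^l+\sum_{l=1}^m2^l-1=6\cdot2^m-5.$$
Apply Theorem 1(a). ∎

### A.7 THEOREM 3

For every $S$ of size $k$, Proposition 1 gives
$$\Delta_S(K_*)\le2(1+4\theta)\theta^2+4\theta^2\le7\theta^2.$$

The rest is a counting argument, in the spirit of lower bounds for sketches of subadditive set functions [1]. Suppose $\mathrm{cost}(S)<\theta/2$. An optimal cover then uses fewer than $k/2$ singletons at price $w_B$. It also uses fewer than $q/2$ members of $\mathcal T$, whose total size is less than $qk/2=m/16$. So more than half of $S$ lies in the union $W$ of these members.

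The number of possible unions $W$ is at most $(|L|+1)^{q/2}$, which is less than $2^{m/(8q)}=2^k$. For a fixed $W$ with $|W|\le m/16$, a uniformly random $k$-set has more than half of its elements in $W$ with probability at most $2^k16^{-k/2}=2^{-k}$.

By the union bound, some $S$ of size $k$ has $\mathrm{cost}(S)\ge\theta/2$. Proposition 2 gives $\Delta_S(K_L)\ge(1-2\theta)\theta/2\ge2\theta/5$. ∎

### A.8 THEOREM 4

Hoeffding's inequality [8] is used in its martingale form. If $\xi_1,\dots,\xi_N$ take values $\pm1$ and $\mathbb E[\xi_j|\xi_1,\dots,\xi_{j-1}]\le\alpha$ for all $j$, then their average is at least $\alpha+\tau$ with probability at most $e^{-N\tau^2/2}$, for every $\tau>0$.

Take $N=\lceil320000\ln(1/\epsilon)\rceil$ disjoint copies of the network in Theorem 3, with $q=40$. Then $n=N(3m+2)\le4Nm$. Put $c=1/(51200N)$. For large $k$,
$$2^{cn}\le2^{m/12800}<2^{m/6400}-1.$$

Restrict each relation of $L$ to copy $j$, and discard restrictions with an empty side. The result is a list $L_j$ of d-separations of that copy, with $|L_j|\le|L|$. Theorem 3 provides a set $S_j$.

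Let $E$ be the intersection of the events $E_{S_j}$, one in each copy. Let $\xi_j$ be $1$ if $F_{S_j}$ occurs in copy $j$, and $-1$ otherwise. Let $F$ be the event that the average of the $\xi_j$ is at least $3/400$.

**The short list** Consider the convex hull of all products $p_1\times\cdots\times p_N$, with $p_j$ in the natural extension $K_{L_j}$ of copy $j$. Conditionals of such a product factorize over the copies. So Lemma 1 shows that the hull satisfies $L$ and the Markov relations of the forest. It also satisfies the local constraints, and is therefore contained in $K_L$.

By Theorem 3, the factors can be chosen so that, given $E$, the $\xi_j$ are independent with means at least $1/100$. The inequality, applied to $-\xi_j$ with $\tau=1/400$, gives $p(F|E)\ge1-\epsilon$.

**The full list** The marginal of $K_*$ on copy $j$ is an extension of that copy and satisfies all its d-separations. The other copies are jointly irrelevant to copy $j$. So, for every $p\in K_*$, the conditional distribution of copy $j$ given any value of the other copies lies in this marginal.

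Theorem 3 and averaging give
$$\mathbb E_p[\xi_j|E,\xi_1,\dots,\xi_{j-1}]\le7/1600<1/200.$$
The inequality with $\tau=1/400$ gives $p(F|E)\le\epsilon$.

Finally, $K_*\subseteq K_L$, and the values of $p(F|E)$ over $K_L$ form an interval. That interval contains $[\epsilon,1-\epsilon]$. ∎
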